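\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newcommand{\df}{\operatorname{def}}
\newcommand{\cL}{\mathcal L}

\title{Minimum Weight Perfect Matching via Blossom-LP:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahn, Park, Chertkov and Shin showed that a minimum weight perfect matching of an $n$-vertex graph can be found by solving $O(n^2)$ Linear Programs (LPs), each simple enough for max-product Belief Propagation (BP). To analyze their algorithm, Blossom-LP, they design a second algorithm of primal-dual type, follow its alternating trees over time, and prove that the two algorithms agree. We give a direct proof that needs no second algorithm and no alternating trees or paths. At each iteration we consider the optimal dual solution nearest to the previous one. By Hall's theorem, passing to this solution either enlarges the maximum matchings of tight edges, or preserves both their size and the ability of each vertex to be left unmatched. This leads to the explicit bound of $n^2/6+1$ iterations, for the unmodified algorithm and for all choices that it leaves open.
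\end{abstract}

\section{Introduction}

Max-product Belief Propagation (BP) searches for a most likely assignment of a graphical model by passing local messages. For matching problems, its success is tied to Linear Programming (LP): BP finds the best matching when the natural LP relaxation has a unique optimum and that optimum is integral \cite{BSS,SMW,PS}. On non-bipartite graphs the optimum may be fractional, and one is led to run BP several times, changing the model between runs. A heuristic of this kind is studied in \cite{ACGPS}.

Ahn, Park, Chertkov and Shin \cite{APCS} gave such a scheme with a guarantee on every graph. Their algorithm, Blossom-LP, solves an LP with one constraint per vertex, then contracts an odd cycle or undoes an earlier contraction, and repeats. Their main theorem \cite[Theorem 2]{APCS} says that it finds a minimum weight perfect matching in $O(n^2)$ iterations. The proof introduces a variant of the primal-dual algorithm of Edmonds \cite{EdmB,Kol}, which maintains odd cycles, claws, a matching and an alternating tree under four kinds of events. A case analysis shows that certain alternating paths survive from one tree to the next, and an induction then identifies this algorithm with Blossom-LP. We know of no other proof of the theorem. The closest related result is the cutting-plane method of Chandrasekaran, V\'egh and Vempala \cite{CVV} (see also \cite{CCKW}). It solves different LPs, and its analysis also goes through an auxiliary primal-dual algorithm.

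\paragraph{Contribution.}
We prove the theorem of \cite{APCS} directly, using only LP duality and Hall's theorem. We attach to each iteration the optimal dual solution nearest to the previous one, and look at the maximum matchings of its tight edges. The number of vertices they miss never increases. While this number stays constant, a vertex missed by some maximum matching keeps that property. A blossom has the property when it is created and lacks it when it is expanded, so the number must drop in between. The bound follows by counting. The main step is Lemma~\ref{lem:proj}, which treats an entire LP solve by one exchange of matching edges. It takes the place of the tree-growing procedure, the analysis of surviving paths and the equivalence proof in \cite{APCS}.

Several ingredients come from earlier work. Nearest dual optima appear in \cite{CVV}, where the algorithm computes them, in a weighted $\ell_1$ distance, to select its cuts. Here they occur only in the analysis. The strict Hall condition that we derive from nearness is analogous to the characterization of minimum equilibrium prices in assignment markets \cite{MT}. Counting by stages in which no new blossom is expanded goes back to Edmonds \cite{EdmB} and is used in both \cite{APCS} and \cite{CVV}. Working with maximum matchings of the tight graph, and with the vertices they miss, is classical \cite[Chapter 9]{LP}; see \cite{AK} for a recent use. Claims~\ref{cl:exp} and~\ref{cl:con} use easy cases of the cycle-shrinking argument of \cite{EdmA}. Finally, Lemmas~\ref{lem:tight} and~\ref{lem:correct} correspond to Claim~8 and Lemma~6 of \cite{APCS}. We prove all that we need of these facts.

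\paragraph{Organization.}
Section~\ref{sec:pre} fixes notation and states the two classical tools. Section~\ref{sec:main} presents the algorithm and the theorem, which is proved in Section~\ref{sec:proof}. Two short claims are verified in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Minimum weight perfect matching}

Let $G=(V,E)$ be a graph on $n$ vertices that has a perfect matching, and let $w=[w_e]\in\mathbb Z^E$. We seek a perfect matching $M$ minimizing $w(M)=\sum_{e\in M}w_e$. We identify a vertex $v$ with the set $\{v\}$. For $U\subseteq V$, let $\delta(U)$ be the set of edges with exactly one end in $U$, and write $x(\delta(U))=\sum_{e\in\delta(U)}x_e$. If $|U|$ is odd, then every perfect matching meets $\delta(U)$.

\subsection{Background on duality and Hall's theorem}

We use the following results without proof.
\begin{itemize}
\item[$\circ$] \emph{LP duality} \cite{Sch}. If an LP and its dual are both feasible, then both have optimal solutions. In any pair of optimal solutions, a variable of one LP is zero whenever the corresponding inequality of the other is strict.
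\item[$\circ$] \emph{Hall's theorem} \cite{Hall}. Let $A$ and $B$ be disjoint vertex sets of a graph. If every $X\subseteq A$ has at least $|X|$ neighbors in $B$, then some matching pairs every vertex of $A$ with a vertex of $B$.
\end{itemize}

\section{Main result: the iteration bound}\label{sec:main}

\subsection{Blossom-LP algorithm}

We recall the algorithm of \cite{APCS}. It first adds to each weight an independent, continuously distributed random number in $[0,1/n]$. This adds at most $1/2$ to the weight of any perfect matching, so an optimal matching for the new weights is optimal for the original integer weights. From now on, $w$ denotes the new weights.

The algorithm maintains a family $\cL$ of odd subsets of $V$, called \emph{blossoms}, any two of which are disjoint or nested. Initially $\cL=\emptyset$. The maximal members of $V\cup\cL$ partition $V$, and we call them \emph{nodes}. Every other member $U$ is \emph{inner} and carries a stored number $y_U$. The contracted graph $G^\dagger=(V^\dagger,E^\dagger)$ consists of the nodes and of all edges of $G$ that join distinct nodes, so it may have parallel edges. Its weights are
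\[
w^\dagger_e=w_e-\sum_{U\text{ inner}:\ e\in\delta(U)}y_U .
\]

\medskip
\noindent\textbf{Blossom-LP algorithm}
\smallskip\hrule

\paragraph{A. Solving the LP.} Find an optimal solution $x$ of
\begin{equation}\label{lp:primal}
\begin{aligned}
\text{minimize}\quad & w^\dagger\cdot x\\
\text{subject to}\quad & x(\delta(v))=1 &&\text{for every node } v\notin\cL,\\
& x(\delta(v))\ge 1 &&\text{for every node } v\in\cL,\\
& x\in[0,1]^{E^\dagger}.
\end{aligned}
\end{equation}

\paragraph{B. Updating the blossoms.} Apply the first of these rules that is available.
\begin{itemize}
\item[(a)] If $x$ is the indicator vector of a perfect matching of $G^\dagger$, go to Step \textbf{C}.
\item[(b)] If some node $S\in\cL$ has $x(\delta(S))>1$, choose one and \emph{expand} it: remove $S$ from $\cL$, and clear the stored numbers of the sets that become nodes. Return to Step \textbf{A}.
\item[(c)] If $x=1/2$ on all edges of some odd cycle $C$ of $G^\dagger$, choose one and \emph{contract} it: add the union $S$ of its nodes to $\cL$, record $C(S)=C$, and for each node $v$ of $C$ store
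\begin{equation}\label{eq:store}
y_v=\frac12\sum_{e\in E(C)}(-1)^{d(v,e)}w^\dagger_e ,
\end{equation}
where $d(v,e)$ is the distance in $C$ from $v$ to the nearer end of $e$. Return to Step \textbf{A}.
\end{itemize}

\paragraph{C. Termination.} Let $M^*=\{e:x_e=1\}$. While $\cL\neq\emptyset$, remove a maximal blossom $S$ from $\cL$. The edge of $M^*$ leaving $S$ meets one node $v$ of $C(S)$; add to $M^*$ the perfect matching of the path $C(S)-v$. When $\cL$ is empty, output $M^*$.
\medskip\hrule\bigskip

An \emph{iteration} is one execution of Steps \textbf{A} and \textbf{B}. The following is Theorem~2 of \cite{APCS}, with an explicit constant.

\begin{theorem}\label{thm:main}
With probability one, and for all choices made in Steps \textbf{A} and \textbf{B}, Blossom-LP outputs a minimum weight perfect matching after at most $n^2/6+1$ iterations.
\end{theorem}

\subsection{Blossom-BP algorithm}

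Blossom-BP is the same algorithm with Step \textbf{A} carried out by BP. That BP can solve LP~\eqref{lp:primal} is a separate result \cite[Section 3.2]{APCS}, based on \cite{PS}, which we neither use nor reprove. Theorem~\ref{thm:main} does not depend on how the optimal solution is obtained, so it also bounds the number of BP runs.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

There are countably many nontrivial rational linear relations that the weights could satisfy, and each has probability zero. We may therefore assume that the numbers $w_e$ are linearly independent over $\mathbb Q$. The rest of the proof is deterministic.

\subsection{Dual solutions and correctness}

If the bounds $x_e\le1$ are omitted, the dual of LP~\eqref{lp:primal} is
\begin{equation}\label{lp:dual}
\begin{aligned}
\text{maximize}\quad & \textstyle\sum_{v\in V^\dagger}y_v\\
\text{subject to}\quad & y_u+y_v\le w^\dagger_e &&\text{for every } e=uv\in E^\dagger,\\
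& y_v\ge0 &&\text{for every node } v\in\cL.
\end{aligned}
\end{equation}
For a feasible $y$, the \emph{tight graph} $H(y)$ consists of all nodes and of the edges $e=uv$ with $y_u+y_v=w^\dagger_e$.

\begin{lemma}\label{lem:tight}
A component $K$ of $H(y)$ has at most one cycle, and has no even cycle. If $y$ vanishes at a node of $K$, then $K$ is a tree and $y$ vanishes at no other node of $K$.
\end{lemma}

\begin{proof}
By \eqref{eq:store} and induction, the numbers stored when a blossom is created are rational combinations of weights of edges inside that blossom. Thus each $w^\dagger_e-w_e$ is a rational combination of weights of edges outside $E^\dagger$, and the numbers $w^\dagger_e$, $e\in E^\dagger$, are linearly independent over $\mathbb Q$. Those with $e\in E(K)$ lie in the rational span of $\{y_v:v\in V(K)\}$. Hence
\[
|E(K)|\le|\{v\in V(K):y_v\ne0\}|.
\]
Since $K$ is connected, this gives every assertion except the one on even cycles. Around a tight even cycle, the alternating sum of the $w^\dagger_e$ would be zero, contrary to independence.
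\end{proof}

\begin{lemma}\label{lem:lp}
Suppose that LP~\eqref{lp:dual} is feasible. Then LPs \eqref{lp:primal} and \eqref{lp:dual} have optimal solutions, and any such solutions $x,y$ satisfy
\begin{equation}\label{eq:cs}
x_e>0\ \Longrightarrow\ e\in H(y),\qquad\qquad x(\delta(v))>1\ \Longrightarrow\ y_v=0 .
\end{equation}
If $x(\delta(v))=1$ for all nodes $v$, then each component of the support of $x$ is an edge with value $1$ or an odd cycle with all values $1/2$. In particular, one of the rules (a), (b), (c) is available.
\end{lemma}

\begin{proof}
A perfect matching of $G$, restricted to $E^\dagger$, is feasible for LP~\eqref{lp:primal}. So duality gives optimal solutions and \eqref{eq:cs} when the bounds $x_e\le1$ are omitted. An optimum with $x_e>1$ would yield a tight edge with $y=0$ at both ends, contradicting Lemma~\ref{lem:tight}. Restoring the bounds therefore leaves the set of optima unchanged.

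Now let $x(\delta(v))=1$ for all $v$. If a component of the support has a leaf, then the edge at the leaf has value $1$ and is the whole component. Otherwise, the component is an odd cycle by Lemma~\ref{lem:tight}, and the degree equations force the value $1/2$ on its edges.
\end{proof}

For the analysis, we supplement the stored numbers by a value $y_v$ at every node. Define the slack of $e\in E$ as $s_e=w_e-\sum_{U\in V\cup\cL:\,e\in\delta(U)}y_U$. We maintain the invariant
\begin{equation}\label{eq:inv}
s_e\ge0\ \text{ for all } e\in E,\qquad y_S\ge0\ \text{ and }\ s_e=0\ \text{ for all } S\in\cL,\ e\in E(C(S)).
\end{equation}
For $e=uv\in E^\dagger$ we have $s_e=w^\dagger_e-y_u-y_v$, and the other slacks involve only stored numbers. So under \eqref{eq:inv} the node values are feasible for LP~\eqref{lp:dual}, and replacing them by any other feasible solution preserves \eqref{eq:inv}. We start with $y_v=\frac12\min_e w_e$ for all $v\in V$, and follow the algorithm in this way.
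\begin{itemize}
\item[] \textbf{Projection.} In Step \textbf{A}, replace the node values by the optimal solution of LP~\eqref{lp:dual} nearest to them in Euclidean distance. It exists because the set of optima is closed and nonempty.
\item[] \textbf{Expansion.} In rule (b), $y_S=0$ by \eqref{eq:cs}. Drop this coordinate. The nodes of $C(S)$ take as their values the numbers that were stored for them.
\item[] \textbf{Contraction.} In rule (c), the edges of $C$ are tight by \eqref{eq:cs}, so the right side of \eqref{eq:store} telescopes to the current value of $y_v$. The algorithm thus stores exactly our values. Give the new node the value $y_S=0$.
\end{itemize}
Expansion and contraction change no slack. Hence \eqref{eq:inv} holds throughout, and Lemma~\ref{lem:lp} applies at every iteration. Moreover, the tight graphs before and after either operation differ only in whether the nodes of $C(S)$ are merged into one.

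\begin{lemma}\label{lem:correct}
Any matching $M^*$ output by Blossom-LP is a minimum weight perfect matching.
\end{lemma}

\begin{proof}
Take $\cL$ and $y$ at the start of Step \textbf{C}. By construction, $M^*$ has exactly one edge in $\delta(U)$ for each $U\in V\cup\cL$. Its edges have zero slack by \eqref{eq:cs} and \eqref{eq:inv}. Any perfect matching $M$ has exactly one edge at each vertex and at least one edge leaving each blossom, so \eqref{eq:inv} gives
\[
w(M)\ \ge\sum_{U\in V\cup\cL}y_U\,|M\cap\delta(U)|\ \ge\sum_{U\in V\cup\cL}y_U\ =\ w(M^*).\qedhere
\]
\end{proof}

\subsection{Number of iterations}

\begin{definition}
The deficiency $\df(H)$ of a graph $H$ is the number of nodes missed by a matching of maximum cardinality. Let $D(H)$ be the set of nodes missed by at least one such matching. We write $H\to H'$ if either
\begin{itemize}
\item[$\circ$] $\df(H')<\df(H)$, or
\item[$\circ$] $\df(H')=\df(H)$ and $D(H)\cap V(H')\subseteq D(H')$.
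\end{itemize}
\end{definition}

We show that each of the three operations changes the tight graph in this way. The main case is projection.

\begin{lemma}\label{lem:proj}
Let $y$ be feasible for LP~\eqref{lp:dual}, and let $z$ be the optimal solution nearest to $y$. Then $H(y)\to H(z)$.
\end{lemma}

\begin{proof}
Put $P=\{v:z_v>y_v\}$ and $Q=\{v:z_v<y_v\}$. Since both $y$ and $z$ are feasible,
\begin{itemize}
\item[(i)] in $H(y)$, all neighbors of $P$ lie in $Q$;
\item[(ii)] in $H(z)$, all neighbors of $Q$ lie in $P$.
\end{itemize}
Let $X\subseteq Q$ be nonempty, and let $N(X)\subseteq P$ be its set of neighbors in $H(z)$. Change $z$ by adding a small $\varepsilon>0$ on $X$ and subtracting $\varepsilon$ on $N(X)$. The result is feasible, because every edge of $H(z)$ meeting $X$ has its other end in $N(X)$, and every blossom $v\in N(X)$ has $z_v>y_v\ge0$. It is also nearer to $y$, since each changed coordinate moves toward $y$. So it is not optimal, which means that
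\[
|N(X)|>|X| .
\]
By Hall's theorem, for every node $v$ the graph $H(z)$ therefore has a matching $M_v$ of $Q$ into $P\setminus\{v\}$.

Take any node $v$ and any maximum matching $M$ of $H(y)$. Delete from $M$ the edges meeting $Q$; there are at most $|Q|$ of them. By (i), the remaining edges avoid $P\cup Q$, so they belong to $H(z)$. Adding the $|Q|$ edges of $M_v$ gives a matching $M'$ of $H(z)$ with $|M'|\ge|M|$. Thus $\df(H(z))\le\df(H(y))$.

Suppose that equality holds and that $M$ misses $v$. Then $M'$ is maximum and exactly $|Q|$ edges were deleted, so $v\notin Q$. Hence $M'$ misses $v$ too, and $v\in D(H(z))$.
\end{proof}

The other two operations affect one component of the tight graph, which by Lemma~\ref{lem:tight} is a tree or has a single cycle. The next two claims are checked in the appendix. In both, $H$ and $H'$ are the tight graphs just before and just after the operation.

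\begin{claim}\label{cl:exp}
If a blossom $S$ is expanded, then $H\to H'$ and $S\notin D(H)$.
\end{claim}

\begin{claim}\label{cl:con}
If a blossom $S$ is created by contraction, then $H\to H'$ and $S\in D(H')$.
\end{claim}

Let $k_t$ be the deficiency of the tight graph after the projection in iteration $t$. By Lemma~\ref{lem:proj} and the two claims, $k_1\ge k_2\ge\cdots$. A \emph{stage} is a maximal run of iterations with the same value of $k_t$. We assert:
\begin{itemize}
\item[$(\ast)$] No blossom is created and then expanded within one stage.
\end{itemize}
Otherwise, choose a blossom $S$ created in iteration $t$ and expanded in iteration $t'$ of the same stage, with $t'-t$ as small as possible. Then $S$ remains a node in between, since a blossom that absorbed $S$ would be created after $t$ and expanded before $t'$. All tight graphs in this period have deficiency $k_t$, and consecutive ones are related by $\to$. By Claim~\ref{cl:con}, $S$ lies in $D$ just after its creation. So it still lies in $D$ just before its expansion. This contradicts Claim~\ref{cl:exp} and proves $(\ast)$.

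Each blossom merges at least three nodes into one, so $|\cL|\le n/2$ at all times. By $(\ast)$, a stage therefore contains at most $n/2$ contractions.

It remains to count stages. The nodes are odd sets partitioning $V$, so their number is even, and so is every $k_t$. By Lemma~\ref{lem:lp}, the tight graph of the first iteration is spanned by disjoint edges and odd cycles. There are at most $n/3$ such cycles, so $k_1\le n/3$. If iteration $t$ contracts a cycle, then $k_t\ge\df(H')>0$ by Claim~\ref{cl:con}. Hence at most $n/6$ stages contain a contraction, and there are at most $n^2/12$ contractions in all.

Each expansion undoes a different contraction, and an iteration that does neither is the last. So the algorithm stops after at most $n^2/6+1$ iterations. Together with Lemma~\ref{lem:correct}, this proves Theorem~\ref{thm:main}. \qed

\section{Conclusion}

The quadratic bound for Blossom-LP follows from a comparison of consecutive dual optima, with no need to describe a route from one to the next. The random perturbation enters only through Lemma~\ref{lem:tight}. In particular, Lemma~\ref{lem:proj} holds for arbitrary weights and from any feasible starting point, so it may be useful for other methods that repeatedly solve a fractional matching LP.

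\appendix

\section{Proof of Claim \ref{cl:exp}}

Let $K$ be the component of $H$ containing $S$. Since $y_S=0$, Lemma~\ref{lem:tight} shows that $K$ is a tree and that $y$ is nonzero at its other nodes. Let $A\ni S$ and $B$ be the two color classes of $K$. By \eqref{eq:cs}, $x$ is supported on $H$ and $x(\delta(v))=1$ for all $v\in B$. So every $X\subseteq A$, with neighbor set $N(X)$ in $K$, satisfies
\[
|X|\ \le\ \sum_{u\in X}x(\delta(u))\ \le\sum_{v\in N(X)}x(\delta(v))\ =\ |N(X)|.
\]
By Hall's theorem, $K$ has a matching of size $|A|$. Every edge of $K$ has one end in $A$, so every maximum matching covers $A$. Thus $S\notin D(H)$.

Now take any maximum matching of $H$. Viewed in $H'$, its edge at $S$ meets one node $v$ of $C(S)$. Add the perfect matching of the path $C(S)-v$, whose edges are tight by \eqref{eq:inv}. The result is a matching of $H'$ that misses exactly the same nodes. Hence $H\to H'$. \qed

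\section{Proof of Claim \ref{cl:con}}

Let $K$ be the component of $H$ containing the cycle $C=C(S)$, and let $K'$ be its image in $H'$. No other component changes, so it suffices to compare $K$ and $K'$. By Lemma~\ref{lem:tight}, $C$ is the only cycle of $K$. Since rule (b) was not available, Lemma~\ref{lem:lp} shows that the edges of $K$ with $x_e=1$ form a perfect matching of $K-V(C)$. Hence $\df(K)=\df(K')=1$ and $S\in D(K')$.

Let $v\in D(K)\setminus V(C)$, and let $M$ be a perfect matching of $K-v$. Each component $T$ of $K-V(C)$ has a perfect matching, so it has an even number of nodes. It is joined to $C$ by exactly one edge, as a second edge would close another cycle. By parity, $M$ uses this edge if and only if $v\in T$. So exactly one edge of $M$ leaves $V(C)$, and $M$ induces a perfect matching of $K'-v$. Thus $v\in D(K')$, and $H\to H'$. \qed

\end{document}
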